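# The Least Asymptotic Subrank of Concise Symmetric Three-Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briët, Christandl, Leigh, Shpilka and Zuiddam proved that every concise symmetric $n\times n\times n$ tensor has asymptotic subrank at least $\sqrt n$. We determine the exact minimum, for every $n\ge2$ and over every field. For $n\neq5$ it is attained by the Coppersmith–Winograd tensor and grows like $3(n/2)^{2/3}$. For $n=5$ it equals $3^{4/3}$ and is attained by the Perazzo cubic. In characteristic other than 2 and 3, we show that for $n\ge6$ the Coppersmith–Winograd tensor is the only minimizer, up to isomorphism over the algebraic closure, and that for large $n$ the next value is that of the small Coppersmith–Winograd tensor.

Our main tool is that, over an algebraically closed field, every concise symmetric tensor degenerates to a tight one that is still concise and symmetric. This holds in every order. It also gives the least asymptotic slice rank of concise symmetric tensors of any fixed order and sufficiently large dimension.

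## 1 Introduction

The asymptotic subrank $\tilde Q(T)$ is the rate at which diagonal tensors can be extracted from Kronecker powers of $T$. It governs barriers for matrix multiplication algorithms [Alm21, CVZ21] and the distillation of multiparty entanglement, and it is hard to bound from below. Strassen's formula [Str91] computes it for tight tensors, but tightness is a very special property.

In their work on discreteness, Briët, Christandl, Leigh, Shpilka and Zuiddam [BCL+25] obtained lower bounds that need only conciseness. For concise symmetric $n\times n\times n$ tensors they proved $\tilde Q(T)\ge\sqrt n$ (their Theorem 1.9) and left open whether this is optimal. We ask a more precise question, which does not seem to have been considered.

**Problem 1.1.** Which concise symmetric $n\times n\times n$ tensor has the least asymptotic subrank?

In all dimensions but one, the answer is the tensor that Coppersmith and Winograd [CW90] introduced to multiply matrices.

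#### Previous work on extremal concise tensors

The asymptotic subranks of the Coppersmith–Winograd tensors are known [Alm21, CVZ21]. Over $\mathbb C$, the structure tensor of any commutative Gorenstein algebra degenerates to the Coppersmith–Winograd tensor of the same dimension [HJNY22]. This settles Problem 1.1 within that class. Such an argument cannot work in general, because many concise symmetric tensors have no invertible matrix in their slice span, and neither do their degenerations.

A bound better than $\sqrt n$ follows from work of Alman, Li and Pratt. By [ALP26, Theorem 1.5], suitable powers $T^{\boxtimes N}$ restrict to matrix multiplication tensors $\langle a,b,c\rangle$ with $ab\ge n^{N-o(N)}$. For symmetric $T$, multiplying the three cyclic shifts gives $\tilde Q(T)\ge n^{2/3}$. This misses the true minimum by a factor tending to $1.889\ldots$, and it does not identify the minimizers.

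The smallest values of $\tilde Q$ on all three-tensors are determined in [GZ23]. The related problem of maximizing the dimension of the symmetry group is studied in [CGLV19, HZ26].

#### New results

- We find the least asymptotic subrank of concise symmetric three-tensors in every dimension $n\geq 2$, over every field.
- Outside characteristics 2 and 3, we prove uniqueness of the minimizer for $n\ge6$ and find the second smallest value for large $n$.
- Over algebraically closed fields, we show that a symmetric tensor of any order can be made tight by degeneration without losing conciseness or symmetry.
- We find the least asymptotic slice rank of concise symmetric tensors of every fixed order, for large $n$.

### 1.1 The least asymptotic subrank

We use three concise symmetric tensors. Each has coefficient 1 at all permutations of the listed triples, and 0 elsewhere.

- The Coppersmith–Winograd tensor $\mathrm{CW}_{n-2}$ has the triples $(1,1,n)$ and $(1,j,j)$ for $2\le j\le n-1$.
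- The small Coppersmith–Winograd tensor $\mathrm{cw}_{n-1}$ has the triples $(1,j,j)$ for $2\le j\le n$.
- The Perazzo tensor has the triples $(1,1,3)$, $(1,2,4)$, $(2,2,5)$. It corresponds to the classical cubic form with vanishing Hessian.

Define
$$c(n)=\min_{a>0}\big(a+(n-2)a^{-1/2}+a^{-2}\big),\qquad b(n)=3\Big(\frac{n-1}{2}\Big)^{2/3}.$$
For $n=2,\dots,6$ the values of $c(n)$ are approximately $1.890$, $2.755$, $3.572$, $4.344$, $5.077$.

**Theorem 1.2.** Let $\mathbb F$ be any field and $n\ge2$. The least asymptotic subrank of a concise symmetric tensor in $\mathbb F^n\otimes\mathbb F^n\otimes\mathbb F^n$ is

1. $c(n)$ if $n\ne5$, attained by $\mathrm{CW}_{n-2}$;
2. $3^{4/3}\approx4.327$ if $n=5$, attained by the Perazzo tensor.

The same holds for asymptotic slice rank.

**Theorem 1.3.** Let $\operatorname{char}\mathbb F\notin\{2,3\}$ and $n\ge6$. Let $T\in\mathbb F^n\otimes\mathbb F^n\otimes\mathbb F^n$ be concise, symmetric, and not isomorphic to $\mathrm{CW}_{n-2}$ over $\overline{\mathbb F}$. Then $\tilde Q(T)>c(n)$. If $n$ exceeds an absolute constant, then $\tilde Q(T)\ge b(n)=\tilde Q(\mathrm{cw}_{n-1})$.

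In particular, among concise symmetric tensors of dimension $n\ne5$ and minimal border rank, none faces a higher irreversibility barrier [CVZ21] than $\mathrm{CW}_{n-2}$.

### 1.2 Tight degenerations and higher order

The next theorem lets us apply Strassen's formula to arbitrary concise symmetric tensors.

**Theorem 1.4.** Over an algebraically closed field, every concise symmetric tensor in $(\mathbb F^n)^{\otimes k}$, $k\ge2$, degenerates to a concise symmetric tight tensor in the same space.

For $k\geq4$, the entropy formula that we use for tight tensors computes only the asymptotic slice rank. Our result in higher order is therefore about that parameter.

**Theorem 1.5.** For every $k\ge3$ there is an $n_0(k)$ such that, for $n\ge n_0(k)$ and over any field, the least asymptotic slice rank of a concise symmetric tensor in $(\mathbb F^n)^{\otimes k}$ is
$$c_k(n)=\min_{a>0}\big(a+(n-2)a^{-(k-2)/2}+a^{-(k-1)}\big).$$

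### 1.3 Tensor preliminaries

We view a symmetric tensor of order $k$ as a symmetric $k$-linear form on $V=\mathbb F^n$. It is *concise* if $T(u,\cdot,\dots,\cdot)=0$ implies $u=0$. Two symmetric tensors are *isomorphic* if they differ by a change of basis of $V$.

The subrank $Q(T)$ is the size of the largest diagonal tensor obtained by applying linear maps to the factors of $T$. The slice rank $\mathrm{SR}(T)$ is the least number of terms summing to $T$, each a vector in one factor times a tensor in the others. We put $\tilde Q(T)=\lim_N Q(T^{\boxtimes N})^{1/N}$ and $\widetilde{\mathrm{SR}}(T)=\liminf_N \mathrm{SR}(T^{\boxtimes N})^{1/N}$. Then $\tilde Q\le\widetilde{\mathrm{SR}}$.

#### Degeneration

Give the vectors of a basis rational weights $w_i$. The weight of an entry $(i_1,\dots,i_k)$ is $w_{i_1}+\dots+w_{i_k}$. The weighted basis is *admissible* if all nonzero entries of $T$ have nonnegative weight. In that case the entries of weight zero form the *initial tensor* $T_w$. After clearing denominators, scaling the basis vectors by $\varepsilon^{w_i}$ turns $T$ into $T_w+O(\varepsilon)$. All our degenerations are finite sequences of such steps.

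For three-tensors, $\tilde Q$ is unchanged by field extension and does not increase under degeneration [Str88, Theorem 3.10, Proposition 5.10]. In any order, $\widetilde{\mathrm{SR}}$ does not increase under field extension. Over an algebraically closed field it does not increase under degeneration, since bounded slice rank is a Zariski-closed condition [ST16].

#### Tight tensors

We call a symmetric tensor *tight* if, in some basis, there are distinct rationals $g_1,\dots,g_n$ with $g_{i_1}+\dots+g_{i_k}=0$ on its support $\Phi$. Any $k-1$ coordinates of an element of $\Phi$ then determine the remaining one. Hence a tight tensor is concise if and only if every index occurs in $\Phi$.

Let $H(\Phi)=\max_P\min_\ell H(P_\ell)$, where $P$ ranges over probability distributions on $\Phi$ and $H(P_\ell)$ is the entropy of the $\ell$th marginal in natural logarithms. We use two known results, valid over any field.

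- A tensor with support $\Phi$ has $\widetilde{\mathrm{SR}}\le e^{H(\Phi)}$, with equality if $\Phi$ is tight [ST16].
- A three-tensor with tight support $\Phi$ has $\tilde Q=e^{H(\Phi)}$ [Str91]; see also [CVZ23, Theorem 4.4].

We need the standard dual form of this quantity. Call $X\in\mathbb R_{>0}^n$ *feasible* if $X_{i_1}\cdots X_{i_k}\ge1$ on $\Phi$. Let $\operatorname{val}(\Phi)$ be the minimum of $\sum_iX_i$ over feasible $X$.

**Lemma 1.6.** If $\Phi$ is symmetric and every index occurs in it, then $e^{H(\Phi)}=\operatorname{val}(\Phi)$.

*Proof.* By concavity there is a symmetric optimal $P$. Let $p$ be its marginal. For feasible $X$ with sum $S$, Gibbs' inequality gives $H(p)\le\sum_ip_i\ln(S/X_i)\le\ln S$. Conversely, moving a little mass to the orbit of any $(i_1,\dots,i_k)\in\Phi$ cannot increase $H(p)$. Thus $-\frac1k\sum_\ell\ln p_{i_\ell}\le H(p)$, so $X=e^{H(p)}p$ is feasible. ∎

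## 2 Concise symmetric tensors have concise tight degenerations

In this section we prove Theorem 1.4. A *grading* of $T$ is a decomposition $V=\bigoplus_{g\in I}V_g$ into nonzero parts, with $I\subset\mathbb Q$, such that $T(V_{g_1},\dots,V_{g_k})=0$ unless $g_1+\dots+g_k=0$. Every tensor has the grading with $I=\{0\}$, and a tensor is tight exactly when it has a grading with $n$ parts.

We refine gradings one step at a time. To keep the tensor concise we lower weights as far as possible. This is close in spirit to the unrestrictions of Jagiełła and Jelisiejew [JJ26], which replace a limit of concise tensors by a concise limit. The additional task here is to force the grading to become finer.

**Lemma 2.1.** Let $\mathbb F$ be algebraically closed. Let $T$ be concise and symmetric, with a grading in which $\dim V_h\ge2$ for some $h$. Then there is an admissible weighted basis, made of bases of the $V_g$, such that $T_w$ is concise and $w$ is nonconstant on some part.

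*Proof.* The *type* of $(g_1,\dots,g_k)$ is its vector of multiplicities in $\mathbb Z^I$. Let $S$ be the set of types with $T(V_{g_1},\dots,V_{g_k})\ne0$. By conciseness some $s\in S$ has $s_h>0$, so some vertex $s^*$ of the convex hull of $S$ has $s^*_h>0$. All types have coordinate sum $k$. Hence there is an $\omega\in\mathbb Q^I$ with
$$\omega\cdot s^*<0\le\omega\cdot s\qquad\text{for all }s\in S\setminus\{s^*\}.$$

Choose nonzero $u_g\in V_g$ such that $T$ vanishes on the tuple containing each $u_g$ exactly $s_g^*$ times. To do so, fix the $u_g$ with $g\neq h$ arbitrarily. What remains is one homogeneous equation of positive degree in $u_h$, which has a nonzero solution because $\dim V_h\ge2$.

Let $L=k\max_g|\omega_g|$. Consider all admissible weighted bases, made of ordered bases of the $V_g$, in which

- every weight is at most $L$, and
- the first vector of each $V_g$ has weight at most $\omega_g$.

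There is at least one. Take $u_g$ as the first vector of $V_g$, with weight $\omega_g$, and give all other vectors weight $L$. A nonzero entry involving only the $u_g$ has type in $S\setminus\{s^*\}$, so its weight is nonnegative. Every other entry has nonnegative weight by the choice of $L$.

For a fixed basis, the allowed weights are the rational points of a rational polyhedron that depends only on the support of $T$. This polyhedron is bounded: every basis vector occurs in a nonzero entry, so its weight is at least $-(k-1)L$. There are finitely many possible supports, so we can choose the basis and weights to minimize $\sum_iw_i$.

Suppose that $T_w$ is not concise. It is homogeneous for both the grading and the weights. So there is a nonzero $u$ with $T_w(u,\cdot,\dots,\cdot)=0$ that is a combination of basis vectors of a single part and a single weight. Replace one of the basis vectors occurring in $u$ by $u$. The basis remains admissible, and every nonzero entry of $T$ involving $u$ has positive weight. We can then lower the weight of $u$ slightly, contradicting minimality.

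Finally, suppose that $w$ takes a constant value $\omega'_g$ on each part. Then $\omega'\le\omega$. A nonzero entry of type $s^*$ has weight $\omega'\cdot s^*\le\omega\cdot s^*<0$, contradicting admissibility. ∎

*Proof of Theorem 1.4.* Start from the grading with one part. Given a grading with fewer than $n$ parts, apply Lemma 2.1. Assign to a basis vector of $V_g$ with weight $w_i$ the degree $g+\eta w_i$, for a small rational $\eta>0$. This is a grading of the concise symmetric tensor $T_w$ with strictly more parts. After at most $n-1$ steps the tensor is tight. ∎

## 3 Shifted graphs and the lower bound on asymptotic subrank

In this section we minimize $\operatorname{val}$ over tight supports and prove Theorem 1.2. We first reduce to an optimization problem on graphs, and then compare all graphs with a star.

### 3.1 From tight supports to shifted graphs

A *shifted graph* is a nonempty finite down-set $G$ of $\{(i,j):1\le i\le j\}$ in the coordinatewise order. Loops are allowed. We write $v$ for its largest vertex and call $m=v+|G|$ its *size*. We call $G$ *thick* if $(2,v)\in G$. For real $\delta\ge0$, let $f(G,\delta)$ be the minimum over $X\in\mathbb R^v_{>0}$ of
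$$F_{G,\delta}(X)=\sum_{i\le v}X_i+\sum_{(i,j)\in G}\frac1{X_iX_j}+\delta X_1^{-1/2}.$$
Note that $c(n)=f(\{(1,1)\},n-2)$.

**Lemma 3.1.** Let $n\geq2$ and let $\Phi\subseteq[n]^3$ be symmetric and tight, with every index occurring. Let $X$ be feasible, indexed so that $X_1\ge\dots\ge X_n$, and put $\tau=X_1^{-1/2}$. Then one of the following holds:

(a) $\displaystyle\sum_iX_i\ge X_1+(n-2)\tau+X_1^{-2}+\sum_{j=2}^{\lfloor n/2\rfloor}\frac{(X_j-\tau)^2}{X_j}$;

(b) $\sum_iX_i\ge f(G,n-m)$ for some thick graph $G$ of size $m\le n$.

*Proof.* List the pairs $i\le j$ by decreasing product $X_iX_j$, breaking ties lexicographically. Every nonempty initial segment is a shifted graph. Let $p_r$ be the $r$th product. Each of the last $r$ indices is completed to an element of $\Phi$ by some pair, and these pairs are distinct by tightness. Feasibility therefore gives
$$X_{n+1-r}\ge1/p_r\qquad(1\le r\le n).\tag{1}$$

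Let $G$ be the longest initial segment of size at most $n$, and put $\delta=n-v-|G|$. Appending a pair raises the size by 1, unless the pair is $(1,v+1)$, which raises it by 2. So $\delta\in\{0,1\}$, and if $\delta=1$ the next pair is $(1,v+1)$. In that case (1) with $r=|G|+1$ gives $X_{v+1}\ge\tau$. Applying (1) also to the last $|G|$ indices, we obtain $\sum_iX_i\ge F_{G,\delta}(X)$.

A vertex $j\geq2$ that lies only in the pair $(1,j)$ contributes, together with that pair,
$$X_j+\tau^2/X_j=2\tau+(X_j-\tau)^2/X_j.$$
If all vertices $j\ge2$ are of this kind, then $v=\lfloor n/2\rfloor$ and we get (a). Otherwise, delete each such vertex and add 2 to $\delta$. The remaining graph is thick, and we get (b). ∎

### 3.2 Thick graphs have large value

We measure values on the scale
$$\Delta(x)=2(x/3)^{3/2},$$
which is chosen so that $\Delta\big(\min_a(a+qa^{-1/2})\big)=q$. In particular $\Delta(b(n))=n-1$.

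**Lemma 3.2.** The function $F_{G,\delta}$ has a unique minimizer $X$, and $X_1\ge\dots\ge X_v$. Put $y_{ij}=1/(X_iX_j)$ for $(i,j)\in G$, put $y_0=\frac\delta2X_1^{-1/2}$, and let $M=y_0+\sum_Gy_{ij}$. Then:

1. $X_i$ is the sum of the $y$-values of the pairs containing $i$, with a loop counted twice, plus $y_0$ if $i=1$;
2. $f(G,\delta)=3M$.

*Proof.* As a function of $\ln X$, the function $F_{G,\delta}$ is strictly convex and tends to infinity at infinity. If $X_i<X_{i+1}$, swapping these coordinates does not increase $F_{G,\delta}$, because $G$ is shifted. This contradicts uniqueness. Item 1 says that the partial derivatives vanish, and item 2 follows by summing item 1 over $i$. ∎

**Lemma 3.3.** The function $\delta\mapsto\Delta(f(G,\delta))-\delta$ is nondecreasing if $G$ is thick, and nonincreasing if $G=\{(1,1)\}$.

*Proof.* By the envelope theorem, $\partial f/\partial\delta=X_1^{-1/2}$. Hence the derivative of $\Delta(f(G,\delta))$ is $\sqrt{M/X_1}$. By Lemma 3.2,
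$$M-X_1=\sum_{(i,j)\in G,\ i\ge2}y_{ij}-y_{11}.$$
For thick $G$ this is at least $y_{22}-y_{11}\ge0$. For $G=\{(1,1)\}$ it is negative. ∎

**Lemma 3.4.** Every thick graph $G$ of size $m$ satisfies $\Delta(f(G,0))\ge1.01\,m-1.75$.

*Proof.* We use induction on $v$.

*Complete graphs.* If $(v,v)\in G$, then $G$ contains all pairs in $[v]$ and $m=v(v+3)/2$. The minimizer is constant, and $\Delta(f(G,0))=v\sqrt{v(v+1)/2}$. For $v=2,3,4,5$ this exceeds $3.46$, $7.348$, $12.6$, $19.3$, while $m=5,9,14,20$. So the claim holds in these cases. For $v\ge6$, its ratio to $m$ is $\sqrt{2v(v+1)}/(v+3)>1.01$.

*The remaining graph with $v\le3$.* This consists of all pairs in $[3]$ except $(3,3)$, and $m=8$. The minimizer has the form $(a,a,x)$. The AM–GM inequality on 15 terms gives
$$f(G,0)=8\cdot\frac a4+2\cdot\frac x2+3\cdot\frac1{a^2}+2\cdot\frac1{ax}\ge15\cdot2^{-6/5}.$$
Thus $\Delta(f(G,0))>6.4$, which suffices.

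*Induction step.* Let $v\ge4$ and $(v,v)\notin G$. The neighbours of $v$ are $1,\dots,d$ for some $2\le d<v$. Deleting $v$ leaves a thick graph $G'$ of size $m-d-1$. It suffices to show that
$$D:=\Delta(f(G,0))-\Delta(f(G',0))\ge1.01(d+1).$$

Let $X$ be the minimizer for $G$, and put $x=X_v$ and $A=X_1+\dots+X_d$. Lemma 3.2 gives $x=\sum_{i\le d}y_{iv}$ and $\sum_iX_i=2M$. Hence
$$x^2=\sum_{i\le d}\frac1{X_i}\ge\frac{d^2}A,\qquad 2M\ge A+(v-d)x.\tag{2}$$
The terms of $F_{G,0}$ involving $v$ add up to $2x$, so $f(G',0)\le3M-2x$. Since the square root is concave,
$$D\ge3\int_{M-2x/3}^M\sqrt t\,dt\ge x\Big(\sqrt M+\sqrt{M-2x/3}\Big)\ge2x\sqrt{M-x/2}.\tag{3}$$
For the last inequality, square both sides and use $\sqrt{M(M-2x/3)}\ge M-2x/3$.

If $d\ge3$, then (2) and (3) give $D\ge x\sqrt{2A}\ge\sqrt2\,d\ge1.01(d+1)$.

Now let $d=2$. We claim that $x^2(M-x/2)\ge7/3$. By (3) this gives $D>3.05$, as required. Since $v\geq4$, (2) gives $M\ge2/x^2+x$, so
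$$x^2(M-x/2)\ge2+x^3/2.$$
This proves the claim if $x^3\ge2/3$. Otherwise $M\ge4x$. Since $X$ is sorted,
$$y_{11}+y_{12}+y_{22}\le\tfrac32(y_{1v}+y_{2v})=\tfrac32x.$$
Lemma 3.2 then gives $A\le M+y_{11}+y_{12}+y_{22}\le M+\frac32x$. Using (2) once more,
$$x^2(M-x/2)\ge4\,\frac{M-x/2}{M+3x/2}\ge\frac{28}{11}>\frac73.\qquad∎$$

**Lemma 3.5.** Let $G$ be thick of size $m\le n$. If $n\ge6$, then $f(G,n-m)>c(n)$ and $b(n)>c(n)$. If $n$ exceeds an absolute constant, then $f(G,n-m)\ge b(n)$.

*Proof.* Taking $a=2$ in the definition of $c(6)$ gives $\Delta(c(6))<4.41$. Taking $a=9/4$ gives $\Delta(c(8))<6.31$. By Lemma 3.3,
$$\Delta(c(n))<n-1.59\quad(n\ge6),\qquad\Delta(c(n))<n-1.69\quad(n\ge8).$$
In particular $c(n)<b(n)$ for $n\geq6$.

A thick graph is either the complete graph on two vertices, with $m=5$, or has $m\ge8$. In the first case Lemma 3.3 gives
$$\Delta(f(G,n-m))\ge2\sqrt3+n-5>n-1.54.$$
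For every thick graph, Lemmas 3.3 and 3.4 give
$$\Delta(f(G,n-m))\ge n-1.75+0.01\,m,\tag{4}$$
which is at least $n-1.67$ when $m\ge8$. So $f(G,n-m)>c(n)$ in both cases.

For the last statement, (4) suffices when $m\ge75$. When $m<75$, keep only the terms $X_1+(n-m)X_1^{-1/2}$ and $X_2+X_2^{-2}$. This gives $f(G,n-m)\ge3((n-75)/2)^{2/3}+1$, which exceeds $b(n)$ for large $n$. ∎

### 3.3 The minimum

*Proof of Theorem 1.2.* For every $a>0$, the vector $(a,a^{-1/2},\dots,a^{-1/2},a^{-2})$ is feasible for the support of $\mathrm{CW}_{n-2}$. Likewise $(a,a,a^{-2},a^{-2},a^{-2})$ is feasible for the Perazzo tensor. By Lemma 1.6, their asymptotic slice ranks are at most $c(n)$ and $3^{4/3}$, respectively. It remains to prove the lower bound on $\tilde Q$.

Let $T$ be concise and symmetric. Pass to $\overline{\mathbb F}$ and apply Theorem 1.4. By Strassen's formula and Lemma 1.6, $\tilde Q(T)\ge\operatorname{val}(\Phi)$ for a symmetric tight $\Phi$ in which all $n$ indices occur. Apply Lemma 3.1 to an optimal $X$.

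In case (a), $\operatorname{val}(\Phi)\ge c(n)$. In case (b) we have $n\ge5$. If $n\ge6$, then $\operatorname{val}(\Phi)>c(n)$ by Lemma 3.5. If $n=5$, then $G$ is the complete graph on two vertices and $f(G,0)=3^{4/3}$.

Finally we check that $c(5)>3^{4/3}$. The convex function $\varphi(a)=a+3a^{-1/2}+a^{-2}$ satisfies $\varphi'(1.6)<0<\varphi'(1.8)<0.04$ and $\varphi(1.8)>4.344$. Hence $c(5)>4.344-0.2\cdot0.04=4.336>3^{4/3}$. ∎

## 4 Uniqueness of the minimizer and the next value

In this section we prove Theorem 1.3, first for tight tensors and then in general. Let $\mathbb F$ be algebraically closed of characteristic other than 2 and 3, and let $n\ge6$. We identify symmetric three-tensors with cubic forms in $x,y_1,\dots,y_{n-2},z$. Up to isomorphism, $\mathrm{CW}_{n-2}$ is $x^2z+xq(y)$, where $q$ is a nondegenerate quadratic form. Similarly, $\mathrm{cw}_{n-1}$ is $x$ times a nondegenerate quadratic form in $y,z$.

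**Lemma 4.1.** Theorem 1.3 holds for tight tensors.

*Proof.* Let $\Phi$ be the tight support, and let $X$ be optimal and sorted. Suppose that $\operatorname{val}(\Phi)=c(n)$, or that $n$ is large and $\operatorname{val}(\Phi)<b(n)$. We show that the tensor is isomorphic to $\mathrm{CW}_{n-2}$. By Lemma 3.5, case (a) of Lemma 3.1 holds, and $\operatorname{val}(\Phi)<b(n)$ under either assumption.

We claim that $X_2<1$. Under the first assumption, $X_2=\tau$ and $X_1$ is the minimizer defining $c(n)$. That minimizer exceeds 1, so $\tau<1$. Under the second assumption, $(n-2)\tau<b(n)$ gives $\tau=o(1)$. Moreover,
$$X_2-2\tau\le(X_2-\tau)^2/X_2\le b(n)-c(n)\le b(n)-b(n-1)=o(1).$$
This proves the claim.

By feasibility, every element of $\Phi$ now contains the index 1. By tightness, each $j\ne1$ has a unique $j'$ with $(1,j,j')\in\Phi$. If $j'\ne1$ for all $j$, then $j\mapsto j'$ is an involution of $\{2,\dots,n\}$ with $X_j+X_{j'}\ge2\tau$. This gives $\operatorname{val}(\Phi)\ge X_1+(n-1)\tau\ge b(n)$, a contradiction.

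So $(1,1,j)\in\Phi$ for exactly one $j$, this $j$ is not 1, and the involution acts on the other $n-2$ indices. The form is therefore isomorphic to $x^2z+xq(y)$ with $q$ nondegenerate. ∎

The next proof uses the classical expansion of a hypersurface at a smooth point, in which $q$ is the second fundamental form.

**Lemma 4.2.** A concise cubic $T$ that is not isomorphic to $\mathrm{CW}_{n-2}$ has a concise tight degeneration that is not isomorphic to $\mathrm{CW}_{n-2}$.

*Proof.* By Theorem 1.4 we may assume that $T$ degenerates to $\mathrm{CW}_{n-2}$. That form has a zero, namely $(1,0,\dots,0)$, at which its Hessian matrix is invertible.

This property passes from an initial form $S_0$ back to the form $S$ it came from. Indeed, let $S_\varepsilon=S_0+O(\varepsilon)$ be the rescaled form. The hypersurface $\{(\varepsilon,p):S_\varepsilon(p)=0\}$ has no component inside $\{\varepsilon=0\}$. So its nonempty open subset where the Hessian in $p$ is invertible contains a point with $\varepsilon\ne0$.

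Thus $T$ has such a zero, which is a smooth point by Euler's identity. Move it to $(1,0,\dots,0)$, with tangent hyperplane $z=0$. Then
$$T=x^2z+xq(y)+xz\,\ell(y,z)+r(y,z),$$
with $\ell$ linear and $r$ cubic. Invertibility of the Hessian means that $q$ is nondegenerate, so $q$ is irreducible. Given any form in $y$ that is not divisible by $q$, there is a zero of $q$ at which that form is nonzero. We can take this zero as the first basis vector, in coordinates where $q=y_1y_2+y_3y_4+\cdots$, with a final square if $n$ is odd. The given form then contains a pure power of $y_1$. Below we list weights in the order $(x,y_1,y_2,y_{\ge3},z)$.

*Case 1: $q$ does not divide $r(y,0)$.* Arrange that $y_1^3$ occurs in $r$. The weights $(-2,0,2,1,4)$ give the initial form $x^2z+xq+\gamma y_1^3$ with $\gamma\ne0$.

*Case 2: $q$ divides $r(y,0)$.* After shifting $x$ by a linear form in $y$, we have
$$T=x^2z+xq(y)+xz\,\ell(y,z)+zq_1(y)+z^2\ell_1(y)+\beta z^3$$
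for a new $\ell$, a quadratic form $q_1$, a linear form $\ell_1$ and a scalar $\beta$. If $q_1$ is a multiple of $q$, shift $x$ by a multiple of $z$ to make $q_1=0$. There are four subcases.

- If $q_1\ne0$, arrange that $y_1^2$ occurs in $q_1$. The weights $(2,-2,0,-1,4)$ give $xq+\gamma zy_1^2$ with $\gamma\neq0$.
- If $q_1=0$ and $\ell_1\ne0$, arrange that $y_1$ occurs in $\ell_1$. The weights $(2,-2,0,-1,1)$ give $xq+\gamma z^2y_1$ with $\gamma\neq0$.
- If $q_1=\ell_1=0$ and $\beta\ne0$, the weights $(2,-1,-1,-1,0)$ give $xq+\beta z^3$.
- Otherwise, completing the square in $y$ gives $T=x(xz+q(y)+\gamma z^2)$. Here $\gamma\ne0$, since $T$ is not isomorphic to $\mathrm{CW}_{n-2}$. The weights $(2,-1,-1,-1,-1)$ give $x(q+\gamma z^2)$, which is $\mathrm{cw}_{n-1}$.

All five resulting forms are tight. For the first four, give $x$ degree $-2$, give the pairs in $q$ degrees $1\pm t_i$ with generic $t_i$, and give the variable of a final square degree 1. In Case 1, take the degrees of $y_1,y_2$ to be $0,2$. The degree of $z$ is then determined and differs from all the others. The last form is handled in the same way after splitting $q+\gamma z^2$ into pairs. Every variable occurs, so all five forms are concise.

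The first four are irreducible, being linear in $z$ or in $x$ with coprime coefficients. The last has a quadratic factor of rank $n-1$. Since $\mathrm{CW}_{n-2}$ has a quadratic factor of rank $n$, none of the five is isomorphic to it. ∎

*Proof of Theorem 1.3.* Pass to $\overline{\mathbb F}$, apply Lemma 4.2, and apply Lemma 4.1 to the resulting tight tensor. The equality $\tilde Q(\mathrm{cw}_{n-1})=b(n)$ follows from Strassen's formula and Lemma 1.6, applied to the tight form of $\mathrm{cw}_{n-1}$ above. ∎

## 5 Asymptotic slice rank in higher order

In this section we adapt Section 3 to order $k$. Put $\kappa=(k-2)/2$. Constants and error terms may depend on $k$.

*Proof of Theorem 1.5.* Take the tensor with coefficient 1 at all permutations of $(1,\dots,1,n)$ and of $(1,\dots,1,j,j)$ for $2\le j\le n-1$. It is concise, and $(a,a^{-\kappa},\dots,a^{-\kappa},a^{-(k-1)})$ is feasible for its support. So its asymptotic slice rank is at most $c_k(n)$. By Theorem 1.4 and Lemma 1.6, it remains to prove $\operatorname{val}(\Phi)\ge c_k(n)$ for symmetric tight $\Phi$ in which every index occurs.

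*Reduction to thick sets.* Replace pairs by nondecreasing $(k-1)$-tuples $t$, and write $X^t$ for the product of the corresponding coordinates. A finite down-set $G$ with largest vertex $v$ has size $m=v+|G|$, and is thick if $(1,\dots,1,2,v)\in G$. Let
$$f(G,\delta)=\min_X\Big(\sum_{i\le v}X_i+\sum_{t\in G}\frac1{X^t}+\delta X_1^{-\kappa}\Big).$$
The proof of Lemma 3.1 applies with $(1,\dots,1,j)$ in place of $(1,j)$ and with $\tau=X_1^{-\kappa}$. It therefore suffices to show that $f(G,n-m)>c_k(n)$ for thick $G$ with $m\leq n$, when $n$ is large.

As in Lemma 3.2, the minimizer is unique and sorted. Put $y_t=1/X^t$, $y_0=\frac\delta2X_1^{-\kappa}$ and $M=y_0+\sum_ty_t$. Then $X_i$ is the sum of the $y_t$, each counted with the multiplicity of $i$ in $t$, plus $(k-2)y_0$ if $i=1$. Hence $f=kM$. Also $y_t\le1$, because $1=y_tX^t\ge y_t^k$.

Use the scale $\Delta(x)=2(k-2)^\kappa(x/k)^{k/2}$. It satisfies
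$$\Delta\big(\min_a(a+qa^{-\kappa})\big)=q,\qquad\Delta'(kM)=((k-2)M)^\kappa.$$
In particular $\Delta(c_k(n))\le n-1$ for large $n$. For thick $G$, the inequality $y_{(1,\dots,1)}\le y_{(1,\dots,1,2,2)}$ gives $X_1\le(k-2)M$. So $\Delta(f(G,\delta))-\delta$ is nondecreasing, as in Lemma 3.3.

*Deleting the last vertex.* Let $G$ be thick, $\delta=0$ and $v\to\infty$. Then $M\to\infty$, since $G$ contains $(1,\dots,1,j)$ for all $j\le v$. Let $d\ge2$ tuples contain $v$, and let $Y$ be the sum of their $y_t$. Put $B=\sum_{t\ni v}X^t/X_v$, a sum of $d$ distinct monomials of degree $k-2$. By AM–GM and Cauchy–Schwarz, deleting $v$ lowers $f$ by at least
$$X_v+Y\ge2\sqrt{X_vY}\ge2d/\sqrt B.$$
Since $Y\le X_v\le(k-1)M/v$, it lowers $\Delta(f)$ by at least
$$(1-o(1))\,2d\,((k-2)M)^\kappa/\sqrt B.$$

If $d\ge5$, use $B\le((k-1)M)^{k-2}\le e\,((k-2)M)^{k-2}$ and $2d/\sqrt e\ge1.01(d+1)$. If $d\le4$, the monomials of $B$ involve only $X_1,\dots,X_4$, because $G$ is a down-set. Only boundedly many tuples lie within $[4]$, so $X_1+\dots+X_4\le(k-2)M+O(1)$. The decrease is then at least $(2-o(1))d$.

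In both cases the decrease exceeds $1.005(d+1)$ for large $v$. By induction there is a constant $C$ such that $\Delta(f(G,0))\ge1.005\,m-C$ for all thick $G$.

*Conclusion.* Suppose that $f(G,n-m)\le c_k(n)$. Then $n-1\ge n+0.005\,m-C$, so $m$ is bounded. Put $a=X_1$. From $(n-m)a^{-\kappa}\le c_k(n)=O(n^{2/k})$ we get $a\to\infty$ as $n\to\infty$. The vertex 2 and the tuple $(1,\dots,1,2,2)$ contribute
$$X_2+a^{-(k-3)}X_2^{-2}\ge a^{-(k-3)/3}.$$
This exceeds $ma^{-\kappa}$ for large $n$, since $(k-3)/3<\kappa$. Therefore
$$f(G,n-m)>a+a^{-(k-1)}+na^{-\kappa}>c_k(n),$$
a contradiction. ∎
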